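# SMOOTH MINIMAX OPTIMISATION WITH A QUADRATIC REGULARISER IN NON-EUCLIDEAN SPACE: THE EXPONENT IS 3/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax problems often owe their strong convexity to a term $\frac12x^TQx$, with $Q$ available only through matrix-vector products. In the Euclidean norm, about $\kappa^{1/2}\sqrt{L\Omega/\epsilon}$ oracle calls give a primal-dual gap of $\epsilon$. Here $L$ is the smoothness constant, $\kappa$ the condition number, and $\Omega$ the Bregman size of the dual domain. We determine the cost when smoothness and strong convexity are measured in an arbitrary norm. For randomised algorithms it is $\kappa^{3/4}\sqrt{L\Omega/\epsilon}$, up to logarithmic factors. The exponent $3/4$ also governs the minimisation of such a quadratic plus a smooth convex function. The upper bound learns a Euclidean norm adapted to $Q$ and balances the two steps of Nesterov's method. The lower bound holds in polynomial dimension.

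## 1 Motivation

Routray and Deshpande [17] set out to carry the Dual Implicit Accelerated Gradient method (DIAG) [18] over to arbitrary norms. They analyse a conceptual version and leave the implementable one open. Their first obstacle is the inner strongly convex minimisation. Their second is showing that the implicit step contracts.

Their experiment suggests a way past the first obstacle. For a quadratic given by a matrix $Q$, they run accelerated gradient descent (AGD) in the $Q$-norm with mirror map $\frac12x^TQx$, and one iteration suffices. This mirror map is available whenever the objective contains a quadratic term. In general, however, a mirror step then solves a linear system in $Q$, and $Q$ is known to be well conditioned only in the given non-Euclidean norm. We therefore ask:

*How much acceleration does a quadratic term provide in an arbitrary norm, when every product with $Q$ is counted?*

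## 2 Prior work

In Euclidean space, the rate of DIAG was improved to $\tilde O(\sqrt{\kappa L\Omega/\epsilon})$ in [12, 20], matching the deterministic lower bound of [16]. For quadratics, order $\sqrt\kappa$ products are necessary even with randomisation [6].

In an arbitrary norm, steepest descent needs $O(\kappa\log(1/\epsilon))$ gradients. Restarted AGD [14] replaces $\kappa$ by $\sqrt{\kappa\Theta}$, where $\Theta$ is the range of a 1-strongly convex function on the unit ball. This need not help: in $\ell_\infty^n$ one has $\Theta\ge n/2$ [2], while $\kappa$ can equal $n$. Diakonikolas and Guzmán [8] obtain $\sqrt\kappa$ in every norm, provided subproblems involving the strongly convex term are solved for free. Preconditioners can be learned from an explicit dictionary with overhead $\kappa^{3/2}$ or $\kappa^2$ [9], and matrices from a finite family at a cost depending on its size [1]. We assume neither structure.

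We borrow several techniques:

- Homotopy and matrix multiplicative updates are used for preconditioning in [9]. A trace-power potential like ours appears in [13].
- Balancing two oracles is the idea of gradient sliding [10]. Acceleration with inexact non-Euclidean proximal steps is developed in [5].
- Our outer loop is an accelerated proximal method [3, 20].
- The lower bound uses chains with flat regions [19], and rotational invariance in the spirit of [4].

## 3 Contributions

(1) We give a randomised implementable variant of DIAG for quadratically regularised problems. It has exponent $3/4$ in every norm (Theorems 2 and 3). One ingredient is that $\tilde O(\sqrt\kappa)$ products suffice to find a Euclidean norm in which $Q$ has condition number at most $2\kappa$ (Theorem 1).

(2) We prove matching lower bounds against all randomised algorithms (Theorem 4).

| Objective | Euclidean norm | Any norm, using steepest descent | Worst norm, this paper |
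|---|---|---|---|
| Quadratic | $\kappa^{1/2}$ | $\kappa$ | $\kappa^{1/2}$ |
| Quadratic + convex | $\kappa^{1/2}$ | $\kappa$ | $\kappa^{3/4}$ |
| Quadratic + convex-concave | $\kappa^{1/2}E$ | $\kappa E$ | $\kappa^{3/4}E$ |

Table 1: Oracle calls up to logarithmic factors, with $E=\sqrt{L\Omega/\epsilon}\ge1$. The last column is tight.

## 4 Problem Formulation

The problem is
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ g(x,y):=\tfrac12x^TQx+\phi(x,y).\tag{1}$$
The two variables lie in finite-dimensional spaces with arbitrary norms, both written $\|\cdot\|$. We assume:

(A1) $\phi$ is convex in $x$, concave in $y$, and $L$-smooth (Definition 1).

(A2) $Q$ is symmetric and $\sigma\|x\|^2\le x^TQx\le L\|x\|^2$ on $\mathbb R^n$. We put $\kappa=L/\sigma$.

(A3) $\mathcal X\subset\mathbb R^n$ and $\mathcal Y$ are compact and convex, with diameters at most $\Delta$.

(A4) $\psi$ is continuously differentiable and 1-strongly convex on $\mathcal Y$, with Bregman divergence $D_\psi$. We put $\Omega=\max_yD_\psi(y\|y_0)$.

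The algorithm knows everything except $Q$ and $\phi$. One *call* returns $Qx'$ for a chosen $x'\in\mathbb R^n$, and the value and gradient of $\phi$ at a chosen point of $\mathcal X\times\mathcal Y$. Only calls are counted.

Let $f(x)=\max_yg(x,y)$ and $h(y)=\min_xg(x,y)$. The goal is a feasible pair with $f(\hat x)-h(\hat y)\le\epsilon$.

## 5 Preliminaries

**Definition 1.** $\phi$ is $L$-smooth if, between any two points, each partial gradient changes by at most $L(\|x-x'\|+\|y-y'\|)$ in the dual norm.

We write $|\cdot|$ for the Euclidean norm, $|x|_Q^2=x^TQx$, and $\langle U,V\rangle=\operatorname{tr}UV$ for symmetric matrices. In Sections 5 and 6 we rescale so that $L=\Delta=1$ and $\sigma=1/\kappa$.

### 5.1 The potential function of AGD

For $\beta>0$ put
$$\tau_k=\frac2{k+2},\qquad\alpha_k=\frac{4\beta}{(k+1)(k+2)}\ge\beta\tau_k^2.$$

**Lemma 1.** *Suppose $d_k\ge0$, $\epsilon'\ge0$, and*
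$$a_{k+1}\le(1-\tau_k)a_k+\tau_kb_k+\alpha_k(d_k-d_{k+1})+\epsilon'\qquad(0\le k<K).$$
*Then*
$$a_K\le\sum_{k<K}\frac{2(k+1)}{K(K+1)}b_k+\frac{4\beta d_0}{K^2}+K\epsilon'.$$

*Proof.* At step $k$, the potential $k(k+1)a_k+4\beta d_k$ increases by at most $2(k+1)b_k+(k+1)(k+2)\epsilon'$. Sum over $k$. □

### 5.2 Motivating the algorithm

Suppose AGD could treat the objective as $\beta$-smooth for some $\beta\le1$. With mirror map $\frac\kappa2|x|_Q^2$, it would halve the error in $O(\sqrt{\beta\kappa})$ iterations. We implement the required descent step with $\tilde O(1/\beta)$ calls and the mirror step with $\tilde O(\sqrt\kappa)$ calls. The total, $\sqrt{\beta\kappa}\,(1/\beta+\sqrt\kappa)$, has order $\kappa^{3/4}$ at $\beta=\kappa^{-1/2}$.

### 5.3 Long descent steps

**Definition 2** (after [7]). Let $0<\delta\le1/2$. A *$\delta$-oracle* for a continuous convex $F$ on $\mathcal X$ returns, at $x\in\mathcal X$, an affine function $\ell_x$ with
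$$\ell_x(v)\le F(v)\le\ell_x(v)+\tfrac32\|v-x\|^2+\delta\qquad(v\in\mathcal X).$$

Given $w\in\mathcal X$ and $\beta\le1$, the procedure $\mathtt{LONG}(w)$ starts at $v_0=w$ and takes $J=1+\lceil\frac{48}\beta\ln\frac2\delta\rceil$ steps
$$v_{j+1}\in\arg\min_{v\in\mathcal X}\Big\{\ell_{v_j}(v)+\tfrac\beta4\|v-w\|^2+\tfrac32\|v-v_j\|^2\Big\}.$$
It returns the convex minorant $\ell=\max_{j\le J}\ell_{v_j}$, together with the point $x=v_j$ for which $\ell_{v_j}(v_j)$ is smallest.

**Lemma 2.** *The output satisfies $F(x)\le V+50\delta/\beta$, where $V=\min_{v\in\mathcal X}\{\ell(v)+\frac\beta2\|v-w\|^2\}$.*

*Proof.* Let $v$ attain $V$, and put $F_j=F(v_j)+\frac\beta4\|v_j-w\|^2$. Comparing $v_{j+1}$ with $v_j+\theta(v-v_j)$, for $\theta\in[0,1]$, gives
$$F_{j+1}\le(1-\theta)F_j+\theta\Big(\ell(v)+\tfrac\beta4\|v-w\|^2\Big)+\tfrac32\theta^2\|v-v_j\|^2+\delta.$$
Taking $\theta=1$ shows $F_1-V\le\frac32+\delta$. Now take $\theta=\beta/24$. If $F(v_j)\ge V$, then
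$$F_{j+1}-V\overset{(a)}\le(1-\theta)(F_j-V)+\tfrac{\theta\beta}8\|v_j-w\|^2+\delta\overset{(b)}\le\big(1-\tfrac\theta2\big)(F_j-V)+\delta.$$
Here (a) uses $\|v-v_j\|^2\le2\|v-w\|^2+2\|v_j-w\|^2$, and (b) uses $\frac\beta4\|v_j-w\|^2\le F_j-V$.

Thus either some $F(v_j)<V$, or $F(v_J)\le V+\delta+48\delta/\beta$. Selecting $x$ by approximate values loses at most another $\delta$. □

### 5.4 Gaussian interpolation

The next lemma takes one sample from each of two Gaussian laws and produces a matrix that distinguishes their covariances.

**Lemma 3.** *Let $\nu$ be a norm on $\mathbb R^n$ with dual $\nu_*$, and let $s>0$. Put $m(z)=\min_v\{s\nu(v)^2+|z-v|^2\}$. Define $H_{\nu,s}(z)=\frac12\nabla^2m(z)$ where this exists, and $0$ elsewhere. Then $0\preceq H_{\nu,s}\preceq I$.*

*If $U,V\succ0$ and $x\sim\mathcal N(0,U)$, $y\sim\mathcal N(0,V)$, $t\sim\mathrm{Unif}[0,1]$ are independent, then*
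$$\mathbb E\big\langle U-V,\,H_{\nu,s}(\sqrt t\,x+\sqrt{1-t}\,y)\big\rangle\ge\tfrac34\operatorname{tr}U-\tfrac14\operatorname{tr}V-\tfrac1{4s}\mathbb E\nu_*(x)^2-\tfrac s4\mathbb E\nu(y)^2.$$

*Proof.* As a Moreau envelope, $m$ is convex and has a 2-Lipschitz gradient. This gives the first claim.

The density $\varphi_t$ of $\mathcal N(0,tU+(1-t)V)$ satisfies the classical identity $\partial_t\varphi_t=\frac12\langle U-V,\nabla^2\varphi_t\rangle$. Integrating by parts twice shows that the left side equals $\mathbb Em(x)-\mathbb Em(y)$.

The choice $v=y/2$ gives $m(y)\le\frac s4\nu(y)^2+\frac14|y|^2$. The inequality $s\nu(v)^2\ge\langle x,v\rangle-\frac1{4s}\nu_*(x)^2$ gives $m(x)\ge\frac34|x|^2-\frac1{4s}\nu_*(x)^2$. □

## 6 Proposed algorithm

### 6.1 Learning a Euclidean norm

By John's theorem, choose coordinates with $|x|^2\le\|x\|^2\le n|x|^2$. For an invertible $S$ and $\mu>0$, define
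$$A=S^T(\kappa Q+\mu I)S,\qquad B=S^T(Q+\mu I)S,\qquad\nu(z)^2=\|Sz\|^2+\mu|Sz|^2.$$
By (A2),
$$z^TBz\le\nu(z)^2\le z^TAz\le\kappa\,z^TBz.\tag{2}$$

Fix $\eta=1/300$ and a failure probability $p\le1/2$. Put $K_0=\lceil q\eta^{-2}\ln(n/\eta^2)\rceil$, where $q$ is the least positive even integer with $e^{q\eta}\ge\max\{n,(K_0+3)/p\}$. Then $q=O(\log(n/p))$.

Below, $\gamma$ and $\gamma'$ always denote fresh standard Gaussian vectors. Let $\mathtt{EST}(M)$ be the $q$-th root of the mean of $16\eta^{-3}$ samples of $|M^{q/2}\gamma|^2$. Each sample has mean $\operatorname{tr}M^q$ and variance at most $2(\operatorname{tr}M^q)^2$. By Chebyshev's inequality, $\mathtt{EST}(M)^q$ is within a factor $e^\eta$ of $\operatorname{tr}M^q$, except with probability at most $\eta/2$.

**Algorithm 1** Learning a Euclidean norm

Start with $S=I$ and $\mu=n/\eta$. Repeat $K_0$ times:

1. Set $\hat b\leftarrow\mathtt{EST}(B)$.
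2. By Chebyshev approximation, take a polynomial $\pi$ of degree $O(\sqrt\kappa\log q)$ with $|u\pi(u)-1|\le\eta/(2q)$ on $[\hat b/2,2\kappa\hat b]$. Set $C\leftarrow\pi(A)$ and $\hat c\leftarrow\mathtt{EST}(C)$.
3. Draw $t\sim\mathrm{Unif}[0,1]$ and set $z\leftarrow\sqrt t\,(B/\hat b)^{q/2}\gamma+\sqrt{1-t}\,(C/\hat c)^{q/2}\gamma'$.
4. Set $H\leftarrow H_{\nu,s}(z)$ with $s=(\hat c/\hat b)^{1/2}$. If $\hat c=0$, use $H=0$.
5. Set $S\leftarrow Se^{-\eta H/(2q)}$ and $\mu\leftarrow\mu e^{-\eta^2/q}$.

Return $P=e^{2\eta}\tilde b\,(SS^T)^{-1}$, where $\tilde b=|B^{q/2}\gamma|^{2/q}$.

**Theorem 1.** *Algorithm 1 uses $O(\sqrt\kappa\log^4(n/p))$ products with $Q$. With probability at least $1-p$, its output satisfies $Q\preceq P\preceq2\kappa Q$.*

*Proof.* The matrices $A,B,C$ are only applied to vectors. The number of products is therefore $O(K_0q\sqrt\kappa\log q)$, which is within the stated bound. Put
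$$b^q=\operatorname{tr}B^q,\quad c^q=\operatorname{tr}A^{-q},\quad U=B^q/b^q,\quad V=A^{-q}/c^q,\quad\Phi=(bc)^q.$$

The Lieb–Thirring inequality [11] states that $\operatorname{tr}(WMW)^q\le\operatorname{tr}(W^{2q}M^q)$ for $W,M\succ0$. The potential $\Phi'$ after one iteration therefore satisfies
$$\frac{\Phi'}\Phi\overset{(a)}\le e^{\eta^2}\langle U,e^{-\eta H}\rangle\langle V,e^{\eta H}\rangle\overset{(b)}\le\exp\big(3\eta^2-\eta\langle U-V,H\rangle\big).\tag{3}$$
The factor $e^{\eta^2}$ in (a) accounts for decreasing $\mu$. Step (b) uses $e^{\pm\eta H}\preceq I\pm\eta H+\eta^2I$. Since $|\langle U-V,H\rangle|\le1$, we always have $\Phi'\le2\Phi$.

We next show that $\mathbb E\Phi'\le\Phi$ whenever $e^{62\eta}\le bc\le e^{63\eta}$. Both estimates succeed with probability at least $1-\eta$; condition on successful values. The spectrum of $A$ lies in $[1/c,\kappa b]\subset[\hat b/2,2\kappa\hat b]$. Consequently:

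- $\hat U=(B/\hat b)^q$ is within a factor $e^\eta$ of $U$;
- $\hat V=(C/\hat c)^q$ is within a factor $e^{3\eta}$ of $V$;
- $s$ is within a factor $e^\eta$ of $\sqrt{c/b}$.

Let $x\sim\mathcal N(0,\hat U)$ and $y\sim\mathcal N(0,\hat V)$. By (2), Hölder's inequality, and $n^{1/q}\le e^\eta$,
$$\mathbb E\nu_*(x)^2\le\operatorname{tr}(B^{-1}\hat U)\le e^{2\eta}/b,\qquad\mathbb E\nu(y)^2\le\operatorname{tr}(A\hat V)\le e^{4\eta}/c.$$
Lemma 3 now gives
$$\mathbb E\langle\hat U-\hat V,H\rangle\ge\tfrac34e^{-\eta}-\tfrac14e^{3\eta}-\tfrac12e^{-26\eta}\ge10\eta.$$
Replacing $\hat U,\hat V$ by $U,V$ loses at most $4.1\eta$. Removing the conditioning leaves
$$\mathbb E\langle U-V,H\rangle\ge5.9\eta(1-\eta)-\eta\ge4\eta.$$
By (3), $\mathbb E\Phi'/\Phi\le e^{3\eta^2}(1-4\eta^2+\eta^2)\le1$.

Initially $\Phi\le n^2(1+\eta)^q\le e^{3q\eta}$. Stop the process when $\Phi$ first exceeds $e^{63q\eta}$. Each step raises the expectation of the stopped process by at most $e^{62q\eta}$. By Markov's inequality, it stops with probability at most $(K_0+1)e^{-q\eta}$.

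The bounded Gaussian density and Markov's inequality also give $e^{-2\eta}\lambda_{\max}(B)\le\tilde b\le e^\eta b$, except with probability at most $2e^{-q\eta}$. Outside these failure events,
$$B\preceq e^{2\eta}\tilde bI\preceq e^{66\eta}A.$$
At the end, $\mu\le\eta$, and $\kappa Q\succeq I$. Undoing $S$ gives $Q\preceq P\preceq e^{67\eta}\kappa Q\preceq2\kappa Q$. □

We combine this with the composite accelerated method [15]. In a Euclidean norm, that method minimises a known closed convex function plus a $\Lambda$-smooth function of condition number $\kappa'$. From initial distance $R$, it reaches accuracy $\delta$ with $O(\sqrt{\kappa'}\log(2+\Lambda R^2/\delta))$ gradients. Running it in the norm $|\cdot|_P$ gives the first row of Table 1.

### 6.2 Restarted AGD with long steps

Put $d(u,z)=\frac\kappa2|u-z|_Q^2$. On $\mathcal X$ we have $\frac12\|u-z\|^2\le d(u,z)\le\kappa/2$.

**Algorithm 2** Minimising a quadratic plus a convex function

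Take $\beta=\kappa^{-1/2}$ and $K=\lceil3\kappa^{1/4}\rceil$. An epoch starts with $z_0=x_0\in\mathcal X$ and performs, for $k<K$:

1. Set $(x_{k+1},\ell_k)\leftarrow\mathtt{LONG}((1-\tau_k)x_k+\tau_kz_k)$.
2. Using [15] in the norm $|\cdot|_P$, find a $\delta$-minimiser $z_{k+1}$ of $\tau_k\ell_k(z)+\alpha_kd(z,z_k)$ on $\mathcal X$.

Run $\lceil\log_2(1/\delta)\rceil$ epochs, restarting each from the preceding $x_K$.

**Theorem 2.** *Suppose $F-\frac12|\cdot|_Q^2$ is convex, $F$ has a $\delta$-oracle, and $Q\preceq P\preceq2\kappa Q$. Algorithm 2 minimises $F$ to accuracy $O(\kappa\sqrt\delta)$. It uses $O(\kappa^{3/4}\log^2(\kappa/\delta))$ oracle answers and products with $Q$.*

*Proof.* Each of the two steps costs $O(\sqrt\kappa\log(\kappa/\delta))$, which gives the count.

Apply Lemma 2 with the comparison point $(1-\tau_k)x_k+\tau_kz_{k+1}$. Since $\ell_k$ is a convex minorant of $F$,
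$$F(x_{k+1})\le(1-\tau_k)F(x_k)+\tau_k\ell_k(z_{k+1})+\alpha_kd(z_{k+1},z_k)+50\sqrt\kappa\,\delta.$$

Let $x^*$ minimise $F$, and let $z^+$ solve Step 2 exactly. Strong convexity of that subproblem gives $\alpha_kd(z_{k+1},z^+)\le\delta$ and
$$\tau_k\ell_k(z_{k+1})+\alpha_kd(z_{k+1},z_k)\le\tau_kF(x^*)+\alpha_k\big(d(x^*,z_k)-d(x^*,z^+)\big)+\delta.$$
By the triangle inequality for $\sqrt d$, replacing $z^+$ by $z_{k+1}$ costs at most $2\sqrt{\kappa\delta}$. Lemma 1 thus applies with $\epsilon'=O(\sqrt{\kappa\delta})$, and yields
$$F(x_K)-F(x^*)\le\tfrac14|x_0-x^*|_Q^2+K\epsilon'.$$
The first term on the right is at most $1/4$, and also at most $\frac12(F(x_0)-F(x^*))$. After all epochs, the error is at most $\delta+2K\epsilon'$. □

### 6.3 An implementable generalised DIAG

Now take $\beta=2$ in the definition of $\alpha_k$. At outer iteration $k$, define
$$y(z)=(1-\tau_k)y_k+\tau_kz,\qquad G(x,z)=g(x,y(z))-\alpha_kD_\psi(z\|z_k),\qquad F_k(x)=\max_{z\in\mathcal Y}G(x,z),$$
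$$\mathcal T_x(z)=\arg\max_{z'\in\mathcal Y}\big\{\tau_k\langle\nabla_yg(x,y(z)),z'\rangle-\alpha_kD_\psi(z'\|z_k)\big\}.$$
Adding the optimality conditions for two such maximisers gives
$$\|\mathcal T_x(z)-\mathcal T_{x'}(z')\|\le\tfrac1{2\tau_k}\|x-x'\|+\tfrac12\|z-z'\|.\tag{4}$$
Thus $\mathcal T_x$ is a contraction in every norm. Its fixed point $z(x)$ is the unique maximiser of $G(x,\cdot)$. Let $\hat z(x)$ be the result of $1+\lceil\log_2(1/\delta)\rceil$ iterations of $\mathcal T_x$ from $z_k$.

**Algorithm 3** Generalised DIAG with a quadratic regulariser

Run Algorithm 1 once, and set $z_0=y_0$. For $k<K$:

1. Compute $x_{k+1}$ by applying Algorithm 2 to $F_k$. The oracle answer at $x$ is the tangent of $G(\cdot,\hat z(x))$ at $x$.
2. Set $z_{k+1}\leftarrow\hat z(x_{k+1})$ and $y_{k+1}\leftarrow y(z_{k+1})$.

Return $\bar x=\sum_{k=1}^K\frac{2k}{K(K+1)}x_k$ and $y_K$.

### Convergence Analysis

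We state the result in the original units.

**Theorem 3.** *Assume (A1)–(A4). Let $0<\epsilon\le L\Delta^2$ and $K=1+\lfloor4\sqrt{L\Omega/\epsilon}\rfloor$. For a suitable $\delta$, Algorithm 3 returns a pair with primal-dual gap at most $\epsilon$, with probability at least $1-p$. The number of calls is*
$$O\Big(K\kappa^{3/4}\log^3\frac{2K\kappa L\Delta^2}\epsilon+\sqrt\kappa\,\log^4\frac np\Big).$$

*Proof.* Rescale to $L=\Delta=1$, and suppose Algorithm 1 succeeds.

The point $\hat z=\hat z(x)$ is within $\delta$ both of $z(x)$ and of the preceding iterate. Concavity in $y$ and the three-point inequality for the last mirror step therefore give
$$G(x,u)\le G(x,\hat z)-\alpha_kD_\psi(u\|\hat z)+\delta\qquad(u\in\mathcal Y).\tag{5}$$

By (4), the map $x\mapsto y(z(x))$ is 1-Lipschitz. By Danskin's theorem, $\nabla F_k(x)=Qx+\nabla_x\phi(x,y(z(x)))$, which is 3-Lipschitz. The tangent in Step 1 is a minorant of $F_k$. Its value and slope at $x$ are each within $\delta$ of those of $F_k$. Hence it is a $2\delta$-oracle, and Theorem 2 minimises $F_k$ to accuracy $\epsilon_1=O(\kappa\sqrt\delta)$.

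Let $(x^\star,z^\star)$ be the saddle point of $G$, and put $y^\star=y(z^\star)$. Then
$$g(x_{k+1},y^\star)-h(y^\star)\le\epsilon_1,\qquad\|y_{k+1}-y^\star\|\le\delta+\|x_{k+1}-x^\star\|\le\delta+\sqrt{2\kappa\epsilon_1}.$$
For every $x\in\mathcal X$, the function $g(x_{k+1},\cdot)-g(x,\cdot)$ is 1-Lipschitz. It follows that
$$g(x_{k+1},y_{k+1})\le h(y_{k+1})+O(\kappa\delta^{1/4}).$$
Concavity also gives $g(x_{k+1},y(u))\ge(1-\tau_k)h(y_k)+\tau_kg(x_{k+1},u)$. Substituting both bounds in (5),
$$-h(y_{k+1})\le-(1-\tau_k)h(y_k)-\tau_kg(x_{k+1},u)+\alpha_k\big(D_\psi(u\|z_k)-D_\psi(u\|z_{k+1})\big)+O(\kappa\delta^{1/4}).$$

Apply Lemma 1, use convexity in $x$, and maximise over $u$. This gives
$$f(\bar x)-h(y_K)\le8\Omega/K^2+O(K\kappa\delta^{1/4}).$$
Take $\delta$ to be a small constant times $(\epsilon/(K\kappa))^4$. Each oracle answer costs $O(\log(1/\delta))$ calls, so Theorems 1 and 2 give the count. □

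## 7 Why the exponent cannot be improved

**Theorem 4.** *There is an absolute $c>0$ such that the following holds for all sufficiently large $\kappa$.*

*(i) For each integer $N\ge\sqrt\kappa$, there are norms in dimension $N^{O(1)}$, fixed $\mathcal X,\mathcal Y,\psi$, and a distribution of instances satisfying (A1)–(A4), such that every randomised algorithm making $N$ calls has, with probability at least $0.9$,*
$$f(\hat x)-\min f\ge c\,\kappa^{3/2}L\Omega/N^2.$$

*(ii) There is such a distribution in dimension $\kappa^{O(1)}$, with $\phi$ independent of $y$, on which every randomised algorithm making at most $c\kappa^{3/4}$ calls has, with probability at least $0.9$,*
$$f(\hat x)-\min f\ge0.4\,(f(0)-\min f).$$

The primal-dual gap is at least $f(\hat x)-\min f$, and rescaling gives any prescribed $L,\Omega>0$. In the construction, $\Delta^2/\Omega$ is polynomial in $N$. Thus (i) matches Theorem 3 up to powers of $\log N$.

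The matrix $Q$ will consist of many identical chains, and $\phi$ will act on one of them. The norm must accommodate that chain without revealing it. We achieve this by building the norm from a large tree of candidates.

### 7.1 The norm and the instances

Put $w=\sqrt\kappa/28\ge3$ and $T=N+2\ge w$. For a large absolute integer $C_0$, set
$$r=T^{-2},\quad k=T^2,\quad\delta=T^{-5}/60,\quad\epsilon_0=1/(200Tk),\quad d=C_0T^{15}.$$

For a unit vector $a\in\mathbb R^d$, define a density relative to the uniform probability measure on the sphere:
$$b_a(u)=Z^{-1}\big(r^2-1+\langle a,u\rangle_+^2\big)_+.$$
Its support lies within distance $2r$ of $a$.

Write $P_W$ for orthogonal projection onto a subspace $W$. A *slice* is a set $\{u:|u|=1,\ P_Wu=u^0\}$, where $\dim W\le k$, $u^0\in W$, and $|u^0|^2\le200k^2/d$.

**Lemma 4.** *There is a complete $M$-ary tree of depth $T$, with $\log M=O(T^4+\log d)$, whose non-root nodes are unit vectors in $\mathbb R^d$ and satisfy:*

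*(T1) Distinct nodes have $|\langle a,a'\rangle|\le r$.*

*(T2) For every internal node and every slice, the uniform average over the slice of $M^{-1}\sum_{\text{children }a}b_a$ is within $\epsilon_0$ of $1$.*

The proof is in Appendix A. For $\xi\in\mathbb R^T$, write $(\partial\xi)_s=\xi_s-\xi_{s+1}$ for $s<T$. On $(\mathbb R^d)^T$, define
$$\|x\|=\max\Big\{w^{-1/2}|x|,\ \max_{\text{branches }(a_1,\dots,a_T)}\big|\partial(\langle a_s,x_s\rangle)_s\big|\Big\}.$$
Let $\mathcal X=\{x:|x_s|\le1\text{ for all }s\}$. Let $\mathcal Y$ be the Euclidean ball of radius $T^{3/2}/w^3$ in $(\mathbb R^d)^{T-1}$, with the Euclidean norm, $\psi=\frac12|\cdot|^2$, and $y_0=0$.

We need a convex-concave approximation of the product $ab$ that vanishes near the origin. Define two $C^1$ functions:

- $\theta$ is odd. Its derivative is $1$ on $[0,\delta]$, falls linearly to $0$ on $[\delta,2\delta]$, and then stays $0$.
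- $\zeta$ is even and vanishes on $[-\delta,\delta]$. Its second derivative is $2$ on $\delta<|t|<2\delta$ and $0$ elsewhere.

Put $\chi(a,b)=ab-\theta(a)\theta(b)+\zeta(a)-\zeta(b)$. Then $\chi=0$ on $[-\delta,\delta]^2$. Since $|\theta|\le\frac32\delta$, we have almost everywhere
$$0\le\chi_{aa}\le4,\qquad-4\le\chi_{bb}\le0,\qquad0\le\chi_{ab}\le1.\tag{6}$$
Moreover,
$$|\chi(a,b)-ab|\le3\delta^2+2\delta(|a|+|b|).\tag{7}$$

Fix a unit vector $e$, and choose a uniformly random *planted branch* $(a_1^*,\dots,a_T^*)$. Given the branch, draw independent orthogonal matrices $R_s$ with densities $b_{a_s^*}(R_se)$ relative to Haar measure. Independently draw uniform unit vectors $v_1,\dots,v_{T-1}$. With $u_s=R_se$ and $\xi_s=\langle u_s,x_s\rangle$, define
$$x^TQx=w\sum_{s<T}|R_s^Tx_s-R_{s+1}^Tx_{s+1}|^2+\frac{|x|^2}w,$$
$$\phi(x,y)=w^2\sum_{s<T}\chi\big((\partial\xi)_s,\langle v_s,y_s\rangle\big)-\frac Tw\xi_1.\tag{8}$$

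**Lemma 5.** *With probability at least $0.99$, the instance satisfies (A1) and (A2) with $L=16w^2$ and $\sigma=1/49$. In particular, $L/\sigma=\kappa$.*

*Proof.* First, $x^TQx\le5w|x|^2\le5w^2\|x\|^2$. Comparison with the planted branch gives $|\partial\xi|\le\|x\|+4r|x|\le2\|x\|$. Together with (6), this proves (A1).

It remains to bound $Q$ from below. Let $a,a'$ be nodes off the planted branch, at different depths $s,s'$. By (T1), the $e$-components of $R_s^Ta$ and $R_{s'}^Ta'$ have magnitude at most $3r$. Given the branch and $u_1,\dots,u_T$, their components in $e^\perp$ are independent and rotationally invariant. The inner product of these components exceeds $r$ in magnitude with probability at most $2e^{-(d-1)r^2/2}$. A union bound shows that, with probability at least $0.99$, every such pair satisfies
$$|\langle R_s^Ta,R_{s'}^Ta'\rangle|\le9r^2+r\le2r.\tag{9}$$
Assume this event.

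Let $J$ be the matrix of the form $w|\partial\alpha|^2+|\alpha|^2/w$ on $\mathbb R^T$. In any window of $\lceil w\rceil$ indices containing $s$, some $\alpha_j^2$ is at most $|\alpha|^2/w$. Also $(\alpha_s-\alpha_j)^2\le w|\partial\alpha|^2$. Hence $\alpha_s^2\le2\alpha^TJ\alpha$, so every entry of $J^{-1}$ has magnitude at most $2$. In the variables $R_s^Tx_s$, the matrix $Q$ becomes $J\otimes I$.

Suppose $x^TQx=1$. Then $|x|^2\le w$ and $\xi^TJ\xi\le1$. Take a branch $(a_s)$ that agrees with the planted one exactly up to depth $j$. Put $\alpha_s=\langle a_s,x_s\rangle$, and decompose
$$\alpha=\xi\mathbf1_{\le j}+(\alpha-\xi)\mathbf1_{\le j}+\alpha\mathbf1_{>j}.$$

- The first part satisfies $|\partial(\xi\mathbf1_{\le j})|^2\le|\partial\xi|^2+\max_s\xi_s^2\le3$.
- The second has Euclidean norm at most $2r\sqrt w\le1/2$.
- The squared norm of the third is at most the largest eigenvalue of $\big((J^{-1})_{ss'}\langle R_s^Ta_s,R_{s'}^Ta_{s'}\rangle\big)_{s,s'>j}$. By (9), this is at most $2+4Tr\le4$.

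The operator $\partial$ has norm at most $2$, so $|\partial\alpha|\le\sqrt3+1+4<7$. Therefore $\|x\|\le7$. □

### 7.2 One node per call

**Lemma 6.** *After $N$ calls, the output of any algorithm satisfies $|\xi_T|\le\delta$ with probability at least $0.97$.*

*Proof.* Fix the random seed, and regard the output as the point of call $N+1=T-1$. Consider a modified run in which call $t$ is answered with the terms $s>t$ deleted from (8).

We reveal extra information during this run. Before call $t$, the revealed data are:

- the planted nodes and the matrices $R_s$ for $s\le t$;
- the vectors $v_s$ for $s<t$;
- a subspace $G\subset\mathbb R^d$, initially zero, and the restrictions $R_s|_G$ for $s>t$.

Suppose call $t$ uses the point $(x,y)$ and asks for $Qx'$. For each $s>t$, process $x_s$ and $x_s'$ in turn. Reveal the vector's image under $R_s^T$, add that image to $G$, and reveal every remaining matrix on the enlarged $G$. Call this an *exposure*.

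After these exposures, reveal $a_{t+1}^*$, $R_{t+1}$ and $v_t$. The revealed data now determine the modified answer, because $Q$ couples only adjacent blocks. There are at most $k$ exposures in total.

Call an exposure *good* if it increases $|P_Ge|^2$ by at most $200k/d$. Fix a history in which every exposure has been good.

Let $\mathbb H$ be the law under which the remaining $R_s$ are independent and uniform, subject to their revealed restrictions. Under $\mathbb H$, any new direction added to $G$ is uniform on the unit sphere of $G^\perp$. The expected increase in $|P_Ge|^2$ is thus at most $1/(d-k)\le2/d$. So the next exposure is good with $\mathbb H$-probability at least $1-1/(100k)$.

By Bayes' rule, the true conditional law has density relative to $\mathbb H$ proportional to
$$\Pi=M^{-(T-t)}\sum_{a_{t+1},\dots,a_T}\ \prod_{s>t}b_{a_s}(u_s),$$
where the sum runs over continuations of the revealed branch. Under $\mathbb H$, the $u_s$ are independent and uniform on the sets
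$$\{u:|u|=1,\ P_{R_sG}u=R_sP_Ge\}.$$
These sets are slices, both now and after a further good exposure. Apply (T2) successively from depth $T$ up to depth $t+1$. In both situations, the conditional mean of $\Pi$ lies between $(1-\epsilon_0)^T$ and $(1+\epsilon_0)^T$. The true probability of a good exposure is therefore at least
$$\Big(\frac{1-\epsilon_0}{1+\epsilon_0}\Big)^T\Big(1-\frac1{100k}\Big)\ge1-\frac1{50k}.$$

All exposures are thus good with probability at least $0.98$. On that event, at each call $t$,
$$|\xi_s|\le|P_Ge|\le\sqrt{200k^2/d}<\delta/2\qquad(s>t).$$

For $s>t$, the vector $v_s$ is independent of call $t$ in the modified run. By Chebyshev's inequality and a union bound, all these pairs satisfy $|\langle v_s,y_s\rangle|<\delta$, except with probability at most $T^5/(d\delta^2)\le0.01$.

When both events hold, every deleted term vanishes near the queried point. The modified and actual runs then coincide, and the last call gives $|\xi_T|\le\delta$. □

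### 7.3 Proof of Theorem 4

Condition the distribution on the event of Lemma 5. The conclusion of Lemma 6 still has probability at least $0.96$.

(i) By (7), replacing $\chi(a,b)$ by $ab$ changes $g$ on $\mathcal X\times\mathcal Y$ by at most $3\delta w^2T^{5/2}\le T/(20w)$. After this replacement, the maximum over $y$ equals
$$\tfrac12x^TQx+\frac Tw\big(\sqrt T\,|\partial\xi|-\xi_1\big).$$
Since $\sqrt T|\partial\xi|\ge\xi_1-\xi_T$, this is at least $-\delta T/w$ at the output. At $x=(u_1,\dots,u_T)$ it equals $-T/(2w)$. Using $L\Omega=8T^3/w^4$, we obtain
$$f(\hat x)-\min f\ge\frac T{4w}=\frac{w^3L\Omega}{32T^2}.$$
This is the claimed bound.

(ii) Take $T=\lfloor w^{3/2}\rfloor$, and replace $\chi(a,b)$ in (8) by $(|a|-\delta)_+^2$. This function also satisfies (6) and vanishes on $[-\delta,\delta]^2$, so Lemmas 5 and 6 still apply. When $|\xi_T|\le\delta$, the Cauchy–Schwarz inequality gives
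$$f(\hat x)\ge\frac{w^2}T(\xi_1-T\delta)_+^2-\frac Tw\xi_1\ge-\frac{T^3}{4w^4}-\frac{T^2\delta}w\ge-0.3\,\frac Tw.$$
The claim follows from $f(0)=0$ and $\min f\le-T/(2w)$. □

## 8 Conclusion

For smooth minimax problems whose strong convexity comes from a quadratic operator, passing from the Euclidean norm to the worst norm multiplies the randomised complexity by $\kappa^{1/4}$, up to logarithmic factors. The dimension enters the upper bound only through one preprocessing step.

These are oracle bounds. Between calls, the algorithm performs dense linear algebra, solves convex subproblems involving the known norm, and evaluates the Hessian in Lemma 3. The hard norm is specially constructed, and we have not determined the exponent for individual classical norms or the exact logarithmic factors.

## A Proof of Lemma 4

Choose all nodes independently and uniformly on the sphere. For a slice $\Sigma$, let $\bar b_a(\Sigma)$ be the average of $b_a$ over $\Sigma$. Since $b_a(u)$ is symmetric in $a$ and $u$, we have $\mathbb E_a\bar b_a(\Sigma)=1$. We first bound this random variable.

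A spherical cap whose angular radius is $\arcsin\rho$ has measure at least $\rho^{d-1}/(\pi d)$. Taking $\rho=r\sqrt{1-1/d}$ gives $Z\ge r^{d+1}/(6d^2)$. Also $b_a\le r^2/Z$, and the support of $b_a$ lies in the ball of radius $r$ centred at $\sqrt{1-r^2}\,a$.

A slice is a sphere of some radius $\rho'$ in an affine space of dimension $j\ge d-k$, with $(\rho')^{-d}\le e^{200k^2}$. By monotonicity of surface area for convex bodies, a ball of radius $r$ contains at most a fraction $(r/\rho')^{j-1}$ of that sphere. Hence
$$0\le\bar b_a(\Sigma)\le B_0:=6d^2r^{-k}e^{200k^2}.$$

Take $M=\lceil d^5B_0^2/\epsilon_0^2\rceil$, so that $\log M=O(T^4+\log d)$. For a fixed internal node and slice, Hoeffding's inequality bounds the probability of an error above $\epsilon_0/2$ in (T2) by $2e^{-d^5/2}$.

Each slice is the image of a standard sphere under an affine map with at most $d^2+d$ coefficients in $[-1,1]$. The function $b_a$ is $(2/Z)$-Lipschitz, and $\log(1/Z)=O(d\log d)$. There is therefore a net of $e^{O(d^4)}$ slices such that accuracy $\epsilon_0/2$ on the net implies accuracy $\epsilon_0$ on every slice. For large $C_0$, a union bound over the net and the at most $2M^T$ nodes proves (T2) with probability at least $3/4$.

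Finally, (T1) fails with probability at most $8M^{2T}e^{-dr^2/2}$, which is below $1/4$ for large $C_0$. Some tree therefore has both properties. □
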